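# How Many Offline Metrics Certify a Better Model? Tight Bounds for Autobidding Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Refining a calibrated prediction model never lowers first-price revenue from uniformly bidding target-CPA advertisers without budgets (Badanidiyuru, 2026). We determine how much of this guarantee survives when the new model is only known to score at least as well as the old one on $N$ offline metrics. A metric may be any function of the joint distribution of predictions and true conversion rates that is monotone under refinement. The metrics are chosen before the two models are seen. For $n$ advertisers, one slot and unknown targets, the best worst-case bound on the factor by which revenue can fall is
$$\Theta\Big((n-N)_+ +\min\Big\{\sqrt n,\ 1+\frac{n}{\log 2N}\Big\}\Big).$$
In particular, $n$ explicit Brier-type losses guarantee a factor $\sqrt n$, and $2^{\sqrt n}$ metrics improve on this by at most a constant. If every target is known within a fixed factor $\Gamma$, one metric guarantees $\Gamma$, and $2^{o(n)}$ metrics cannot beat $(1-o(1))\Gamma$. The same bounds govern VCG welfare. The bounds for unknown targets also govern the LP allocation benchmark with unknown budgets.

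## 1. Introduction

An advertising platform that replaces its conversion model would like to know in advance that revenue will not suffer. Badanidiyuru (2026) gives a sufficient condition. A model is a partition of the users that predicts the average conversion rates on each cluster. If the new partition refines the old one, three quantities cannot decrease:

- first-price revenue from target-CPA (tCPA) bidders;
- VCG welfare for quasi-linear (MAX-CPA) bidders;
- the value of an LP allocation benchmark with budgets.

These guarantees hold for all targets and budgets at once, so they remain valid when advertisers edit their campaigns after the launch.

### 1.1 Motivation and Central Question

Two separately trained models are seldom nested. They are instead compared on a *scorecard* of offline metrics, such as log loss, AUC, or revenue replayed at past bids. The challenger is accepted if no metric gets worse.

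A refinement passes such a test. Passing is therefore a weaker hypothesis than refinement, and it is the natural candidate for extending the three guarantees.

*How much revenue does the best scorecard of $N$ metrics guarantee?*

### 1.2 Our Contributions

**A Tight Trade-off.** For calibrated models in single-slot auctions, we answer this question up to absolute constants (Theorem 5.1). The answer covers every number of advertisers, every number of metrics and every level of uncertainty about the targets. It is a worst-case answer over populations and pairs of models. In two regimes we also find the leading constant.

**Lower Bounds for Arbitrary Monotone Metrics.** The lower bounds do not assume that metrics are additive, continuous or efficiently computable. The main construction is a family of challenger–incumbent pairs. Each challenger earns far less than its own incumbent, yet it can simulate the incumbents of many other pairs. As a result, any one metric detects only an exponentially small fraction of the failures.

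**Matching Scorecards.** One Brier-type loss per advertiser guarantees a factor $\sqrt n$. The loss scores that advertiser's *share* of the normalized predictions. Metrics that examine each advertiser's predictions in isolation guarantee only the trivial factor $n$, however many are used. Beyond $2^{\sqrt n}$ metrics, weighted Nash products attain the optimal order.

## 2. Related Work

**Model Monotonicity.** We use the framework of Badanidiyuru (2026), who asks what happens when models only approximately refine one another. Sundararajan and Talgam-Cohen (2016) earlier studied how refinement affects welfare in revenue-optimal auctions. Both papers compare nested models.

**Offline Evaluation.** The mismatch between prediction metrics and auction outcomes is well documented (Yi et al., 2013) and has motivated auction-aware losses (Chapelle, 2015; Hummel and McAfee, 2017). Garg and Li (2026) propose a normalized squared error whose excess risk bounds regret across a class of allocation problems. After rescaling coordinates, our $n$ losses sum to theirs, up to a term that does not depend on the prediction. Our guarantee compares two imperfect models multiplicatively, and it needs the $n$ terms to be kept separate: no single metric guarantees better than $\lfloor n/2\rfloor$.

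**Orders on Information.** Refinement is the partition form of the order of Blackwell (1953). Whitmeyer and Zhao (2026) study a weaker order defined by expected maxima of affine functions of the coordinates. With zero intercepts, their comparison is revenue dominance for all targets. They characterize their order exactly, through infinitely many inequalities. The nonexistence of finite complete sets of monotones is known in related settings (Datta et al., 2023).

**Techniques.** The crossing argument in Lemma B.2 is the standard one from the dimension theory of partial orders (Dushnik and Miller, 1941). Füredi (1994) applies extremal set theory to the dimension of two levels of the Boolean lattice in the same spirit. We use theorems of Lovász (1978) and Frankl (1978; 1987) as black boxes. Our Cauchy–Schwarz step resembles the analysis of the pretty good measurement (Barnum and Knill, 2002). The link between Nash products and linear prices goes back to Eisenberg and Gale (1959).

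**Positioning.** To our knowledge, no earlier work bounds the auction revenue that a given number of metrics can certify. Our main new ingredients are the simulation in Lemma B.3 and the guarantees for the matching scorecards.

## 3. Model Definition and Problem Setting

### 3.1 Prediction Models

A *population* consists of a finite set of users $\mathcal U$, advertisers $[n]=\{1,\dots,n\}$, and conversion probabilities $p_i(u)\in[0,1]$. We assume that each base rate $\bar p_i=|\mathcal U|^{-1}\sum_u p_i(u)$ is positive.

**Definition 3.1 (Model and Refinement).** A *model* $\mathcal M$ is a partition of $\mathcal U$. A cluster $C$ has weight $w_C=|C|/|\mathcal U|$ and predictions $p_{i,C}=|C|^{-1}\sum_{u\in C}p_i(u)$. We write $\mathcal M_A\succeq\mathcal M_B$ if each cluster of $\mathcal M_B$ is a union of clusters of $\mathcal M_A$.

### 3.2 Offline Metrics

**Definition 3.2 (Metric and Scorecard).** Fix a population. A *metric* is a real-valued function $f$ of the model with two properties.

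1. *Anonymity:* $f(\mathcal M)$ depends only on the joint distribution of the prediction vector and the true vector $(p_i(u))_i$ for a uniformly random user $u$.
2. *Monotonicity:* $\mathcal M_A\succeq\mathcal M_B$ implies $f(\mathcal M_A)\ge f(\mathcal M_B)$.

A *scorecard* is a finite list of metrics. The challenger $\mathcal M_A$ *passes against* the incumbent $\mathcal M_B$ if $f(\mathcal M_A)\ge f(\mathcal M_B)$ for every $f$ on the list.

Monotonicity says exactly that the scorecard accepts every refinement. The negative of any finite expected proper loss is a metric, whether it scores one advertiser's prediction or the whole vector.

### 3.3 Central Question

Let $\mathrm{Rev}(\mathcal M;t)$ be the revenue at target vector $t$, defined in Section 4. The platform knows a positive vector $t^0$ and a factor $\Gamma\in[1,\infty]$ such that $t^0/\Gamma\le t\le t^0$ coordinatewise.

Revenue is homogeneous in $t$, so $\Gamma=\infty$ means that the targets are unknown. It is also continuous in $t$, so it does not matter whether zero targets are allowed.

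**Definition 3.3 (Certified Factor).** A scorecard *certifies* $\rho$ if
$$\mathrm{Rev}(\mathcal M_B;t)\le\rho\,\mathrm{Rev}(\mathcal M_A;t)$$
whenever $\mathcal M_A$ passes against $\mathcal M_B$ and $t^0/\Gamma\le t\le t^0$. Let $\rho^*(n,N,\Gamma)$ be the infimum of the $\rho$ such that, for every population with $n$ advertisers and every $t^0$, some scorecard of at most $N$ metrics certifies $\rho$.

The scorecard may depend on the entire population, on $t^0$ and on $\Gamma$. It may not depend on the two models being compared.

## 4. Auction Mechanisms and Bidder Models

**First-Price and VCG.** Each user has one slot. Under uniform bidding without budgets, a tCPA bidder in a first-price auction bids $t_ip_{i,C}$. Revenue per user is then
$$\mathrm{Rev}(\mathcal M;t)=\sum_C w_C\max_i t_ip_{i,C}.$$
This is also the VCG welfare of MAX-CPA bidders with values $t$. Every result about $\mathrm{Rev}$ therefore applies to both settings. The function is nondecreasing and subadditive in $t$.

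**Normalization.** Put $z_{i,C}=w_Cp_{i,C}/\bar p_i$ and $\tau_i=t_i\bar p_i$, so that $\sum_Cz_{i,C}=1$. The attainable vectors of normalized conversions form the set
$$K(\mathcal M)=\Big\{\Big(\sum_Cx_{i,C}z_{i,C}\Big)_{i\in[n]}:\ x\ge0,\ \sum_ix_{i,C}\le1\text{ for all }C\Big\}\subseteq[0,1]^n .$$
This set is compact, convex and downward closed. It depends only on the distribution of predictions, because merging clusters with equal predictions leaves it unchanged. It grows under refinement, because an allocation can be copied to subclusters. We have
$$\mathrm{Rev}(\mathcal M;t)=\max_{q\in K(\mathcal M)}\tau\cdot q,\qquad \max_i\tau_i\le \mathrm{Rev}(\mathcal M;t)\le\sum_i\tau_i. \tag{1}$$
Hence $1\le\rho^*\le n$.

For any fixed $t'$, the *replay* $\mathrm{Rev}(\cdot\,;t')$ is a metric. It is the expectation of a proper score, namely the realized value of the advertiser who wins at targets $t'$. The single replay at $t^0$ certifies $\Gamma$, since
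$$\mathrm{Rev}(\mathcal M_B;t)\le\mathrm{Rev}(\mathcal M_B;t^0)\le\mathrm{Rev}(\mathcal M_A;t^0)\le\Gamma\,\mathrm{Rev}(\mathcal M_A;t).\tag{2}$$

**Budgets.** For budgets $\beta\ge0$, the LP benchmark is
$$\mathrm{LP}(\mathcal M;t,\beta)=\max\{\tau\cdot q:\ q\in K(\mathcal M),\ \tau_iq_i\le\beta_i\text{ for all }i\}.$$
The revenue of the first-price pacing equilibrium (Conitzer et al., 2022), with clusters as divisible goods, lies between $\mathrm{LP}/2$ and $\mathrm{LP}$ (Caragiannis et al., 2026, Theorem 3).

## 5. Main Results

This section states the results with proof sketches. Complete proofs are in Appendices A–C.

### 5.1 Summary of Results

**Theorem 5.1 (The Metric–Revenue Trade-off).** Let $L=\log_2(2N)$. For all $n,N\ge1$ and $\Gamma\in[1,\infty]$,
$$\rho^*(n,N,\Gamma)=\Theta\Big(\min\Big\{\Gamma,\ (n-N)_++\min\{\sqrt n,\ 1+n/L\}\Big\}\Big),$$
with absolute implied constants. The following sharper bounds also hold, with limits taken as $n\to\infty$.

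- **(a)** If $N\le n$, then $\frac{n-N}2\le\rho^*(n,N,\infty)\le\frac{n-N}2+1+\sqrt{N-1}$.
- **(b)** If $N\ge n$ and $L=o(\sqrt n)$, then $(1-o(1))\sqrt{n/8}\le\rho^*(n,N,\infty)\le\sqrt n$.
- **(c)** If $\Gamma=o(\min\{\sqrt n,n/L\})$, then $\rho^*(n,N,\Gamma)=(1-o(1))\,\Gamma$.

*Table 1. The best factor that $N$ metrics can certify.*

| Targets | Number of metrics | Factor | Scorecard |
|---|---|---|---|
| Unknown | $1\le N\le n$ | $\frac{n-N}{2}+O(\sqrt N)$ | Share losses and one replay |
| Unknown | $n\le N\le2^{\sqrt n}$ | $\Theta(\sqrt n)$ | $n$ share losses |
| Unknown | $2^{\sqrt n}\le N\le2^n$ | $\Theta(n/\log N)$ | Nash products |
| Known within a fixed $\Gamma$ | $1\le N\le2^{o(n)}$ | $(1-o(1))\Gamma$ | One replay |

### 5.2 Positive Results: Scorecards with Guarantees

In this subsection $\Gamma=\infty$. The scorecards use no information about the population beyond the base rates.

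Let $Z_C=\sum_jz_{j,C}$. Omitting clusters with $Z_C=0$, define
$$g_i(\mathcal M)=\sum_C\frac{z_{i,C}^2}{Z_C}.$$
Appendix A.1 shows that $1-g_i$ is the expectation of a proper Brier-type loss for advertiser $i$'s share $z_{i,C}/Z_C$. We call it the *share loss*.

**Theorem 5.2 (Share Losses).** The $n$ metrics $g_1,\dots,g_n$ certify $\sqrt n$.

*Proof Sketch.* Allocating each cluster in proportion to the shares shows that the challenger earns at least $\sum_i\tau_ig_i$. It also earns at least $\max_i\tau_i$. By Cauchy–Schwarz, the incumbent earns at most $\sqrt n$ times the geometric mean of these two quantities. See Appendix A.1.

**Theorem 5.3 (Short Scorecards).** For $1\le N\le n$, there are $N$ expected proper scores that certify $\frac{n-N}2+1+\sqrt{N-1}$.

*Proof Sketch.* Use share losses on $N-1$ advertisers and one replay on the rest. See Appendix A.2.

**Theorem 5.4 (Long Scorecards).** For every integer $b\ge1$:

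1. There are at most $\lceil n/b\rceil4^b$ metrics that certify $2\lceil n/b\rceil$.
2. There are at most $\lceil n/b\rceil(\lceil\log_2b\rceil+2)^b$ expected proper scores that certify $3\lceil n/b\rceil$.

*Proof Sketch.* Split the advertisers into blocks of size at most $b$. Discretizing the targets gives part 2. For part 1 we discretize the advertisers' revenue shares instead, and assign a Nash product to each share vector. See Appendix A.3.

### 5.3 Negative Results: Limits of All Scorecards

**Theorem 5.5 (Fewer Metrics than Advertisers).** Let $1\le N<n$ and $m=\lfloor(n-N+1)/2\rfloor$. For every integer $h\ge1$,
$$\rho^*(n,N,\Gamma)\ge\frac{h\,\big(1-(1-1/h)^m\big)}{1+h/\Gamma}.$$
In particular, $\rho^*(n,N,\infty)\ge m$.

*Proof Sketch.* We attach a harmful model change to every set of $m$ advertisers. No metric detects the changes attached to two disjoint sets. A scorecard that detected them all would properly color a Kneser graph with too few colors. See Appendix B.2.

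**Theorem 5.6 (Exponential Lower Bound).** Let $0\le s<h\le k<n/2$ be integers, and put $\gamma=(n-k)/k$. If $N<\gamma^{s+1}$, then
$$\rho^*(n,N,\Gamma)\ge\frac{(1-s/h)^2}{1/h+h/k+(\gamma+1/h)/\Gamma}.$$

*Proof Sketch.* We attach a harmful change to every set of $k$ advertisers. Now no metric detects the changes attached to two sets that share at most $s$ elements. The sets detected by one metric thus form an $(s+1)$-intersecting family, whose density is at most $\gamma^{-(s+1)}$. See Appendix B.3.

**Corollary 5.7 (Budgets).** A scorecard that certifies $\rho$ for $\Gamma=\infty$ also guarantees
$$\mathrm{LP}(\mathcal M_B;t,\beta)\le\rho\,\mathrm{LP}(\mathcal M_A;t,\beta)$$
for every passing pair and all $t$ and $\beta$. Conversely, when budgets are unknown, the $\Gamma=\infty$ lower bounds of Theorems 5.5 and 5.6 hold for the LP benchmark even if the targets are known exactly. Both statements hold for first-price pacing revenue with a further loss of a factor $2$.

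### 5.4 Discussion

With unknown targets, each of the first $n$ metrics lowers the factor by about one half on average, until it reaches order $\sqrt n$. The order then stays unchanged until $\log N$ exceeds $\sqrt n$. Certifying any fixed factor $\rho\ge2$ takes $2^{\Theta(n)}$ metrics.

Approximate knowledge of the targets does not make long scorecards useful. Suppose each target may fall by up to 10%. One replay caps the revenue loss from the model change at 10%. By part (c), no scorecard of subexponential size caps it at 9% in all large markets.

## 6. Counterexamples

**Representative Counterexample: Per-Advertiser Metrics.** Let $\mathcal U=[n]\times[n]$. Advertiser $i$ converts with certainty on user $(1,i)$ and on no other user. Let $\mathcal M_A$ partition the users by their first coordinate and $\mathcal M_B$ by their second.

Under either model, advertiser $i$ has prediction $1/n$ on $n$ users, exactly one of whom converts, and prediction $0$ elsewhere. Every metric computed from one advertiser's predictions and outcomes therefore ties. With unit targets, however,
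$$\mathrm{Rev}(\mathcal M_A)=1/n^2,\qquad\mathrm{Rev}(\mathcal M_B)=1/n.$$
This is the familiar effect of positive dependence on a maximum (see Whitmeyer and Zhao, 2026, Proposition 2.7).

**Defeating Every Scorecard.** A replay at unit targets detects this example. To evade all $N$ metrics, we hide the damage in an unknown set $T$ of advertisers with high targets.

The incumbent gives a faint hint about which single member of $T$ will convert. The challenger occasionally gives a long shortlist within $T$. A shortlist is worth little when all of $T$ competes, since only one member can be shown. But its intersection with a small subset of $T$ is usually just the converting advertiser, whenever that advertiser belongs to the subset. The challenger also carries a little information about advertisers outside $T$. Together these let it simulate the incumbent of any set that barely overlaps $T$.

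## 7. Conclusion

For calibrated models in single-slot auctions, we have determined up to constants how far the known guarantees extend from refinement to scorecard dominance. With unknown targets, $n$ share losses certify $\sqrt n$, which is the best order available to any scorecard of polynomial size. A constant factor requires exponentially many metrics.

## Impact Statement

This work is theoretical. Its lower bounds are worst-case statements and do not estimate how often offline evaluation misleads a deployed system.

## A. Proofs of Main Positive Results

Throughout, $\mathcal M_A$ passes against $\mathcal M_B$. We write $R_A=\mathrm{Rev}(\mathcal M_A;t)$ and $R_B=\mathrm{Rev}(\mathcal M_B;t)$, and assume $t\neq0$.

### A.1 Proof of Theorem 5.2

The function $z\mapsto z_i^2/\sum_jz_j$, set to zero at the origin, is convex and homogeneous on the nonnegative orthant. Hence it is subadditive. Homogeneity makes $g_i$ anonymous, and subadditivity makes it monotone.

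The allocation $x_{i,C}=z_{i,C}/Z_C$ shows that $(g_i(\mathcal M_A))_i\in K(\mathcal M_A)$. Therefore
$$R_A\ge\sum_i\tau_ig_i(\mathcal M_A)\ge\sum_i\tau_ig_i(\mathcal M_B).$$
Now sum over the clusters of $\mathcal M_B$. By Cauchy–Schwarz and $\sum_CZ_C=n$,
$$R_B^2\le\Big(\sum_CZ_C\Big)\sum_C\frac{\max_i\tau_i^2z_{i,C}^2}{Z_C}\le n\sum_i\tau_i^2g_i(\mathcal M_B)\le n\,(\max_i\tau_i)\,R_A\le nR_A^2 .$$
The last step uses (1). ∎

**The underlying loss.** For a prediction vector $\hat p$, let $x_i=(\hat p_i/\bar p_i)/\sum_j(\hat p_j/\bar p_j)$, with $x_i=1/n$ if $\hat p=0$. For a conversion vector $y\in\{0,1\}^n$, set
$$\ell_i(\hat p,y)=\sum_j\frac{y_j}{\bar p_j}\,\big(x_i-\mathbf 1[j=i]\big)^2 .$$
Its expectation is a quadratic in $x_i$ that is minimized at the true share, so $\ell_i$ is proper. A cluster $C$ contributes
$$z_{i,C}-2z_{i,C}x_i+Z_Cx_i^2=z_{i,C}-z_{i,C}^2/Z_C$$
to the expected loss. The total is $1-g_i$.

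### A.2 Proof of Theorem 5.3

**Lemma A.1 (Blocks).** Partition the advertisers into blocks. Suppose that each block $J$ has a scorecard certifying $\rho_J$ for all targets supported on $J$. Then the union of these scorecards certifies $\sum_J\rho_J$.

*Proof.* Let $t_J$ equal $t$ on $J$ and zero elsewhere. By subadditivity and monotonicity in $t$,
$$R_B\le\sum_J\mathrm{Rev}(\mathcal M_B;t_J)\le\sum_J\rho_J\,\mathrm{Rev}(\mathcal M_A;t_J)\le\sum_J\rho_JR_A.\qquad∎$$

**Lemma A.2 (One Replay).** For targets supported on a block $J$, the replay $f(\mathcal M)=\max_{q\in K(\mathcal M)}\sum_{i\in J}q_i$ certifies $(|J|+1)/2$.

*Proof.* All sums are over $J$. Scale so that $\max_i\tau_i=1$, which gives $R_A\ge1$. Choose $q\in K(\mathcal M_B)$ with $\tau\cdot q=R_B$. Then $\sum q_i\ge R_B$ and $\sum\tau_i\ge R_B$.

Since $\mathcal M_A$ passes, some $q'\in K(\mathcal M_A)$ has $\sum q_i'\ge R_B$. Both $\tau_i$ and $q_i'$ lie in $[0,1]$, so
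$$R_A\ge\sum\tau_iq_i'\ge\sum(\tau_i+q_i'-1)\ge2R_B-|J|.$$
Hence $2R_B\le R_A+|J|\le(|J|+1)R_A$. ∎

To prove the theorem, apply Theorem 5.2 to the market formed by the first $N-1$ advertisers, which is empty if $N=1$. Apply Lemma A.2 to the other $n-N+1$ advertisers. Lemma A.1 gives the factor $\sqrt{N-1}+(n-N+2)/2$. ∎

### A.3 Proof of Theorem 5.4

By Lemma A.1, it suffices to treat targets supported on one block $J$ with $|J|\le b$.

**Part 1.** For each $c\in\mathbb Z_{\ge0}^J$ with $\sum_ic_i=b$, define
$$f_c(\mathcal M)=\max_{q\in K(\mathcal M)}\ \prod_{i:\,c_i>0}q_i^{c_i}.$$
These are metrics by the properties of $K$. There are at most $\binom{2b-1}{b}\le4^b$ of them.

Choose $q\in K(\mathcal M_B)$ with $\tau\cdot q=R_B$, and let $\alpha_i=\tau_iq_i/R_B$. We have $\sum_{i\in J}\lfloor2b\alpha_i\rfloor\ge2b-|J|\ge b$. So one of the vectors $c$ satisfies $c_i\le2b\alpha_i$ for all $i$. For this $c$, we have $q_i>0$ whenever $c_i>0$.

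Since $f_c(\mathcal M_A)\ge f_c(\mathcal M_B)$, some $q'\in K(\mathcal M_A)$ satisfies $\prod_{c_i>0}(q_i'/q_i)^{c_i}\ge1$. By the weighted AM–GM inequality,
$$R_A\ge\sum_{c_i>0}\tau_iq_i'=R_B\sum_{c_i>0}\alpha_i\frac{q_i'}{q_i}\ge\frac{R_B}2\sum_{c_i>0}\frac{c_i}b\,\frac{q_i'}{q_i}\ge\frac{R_B}2 .$$

**Part 2.** Use all replays whose normalized targets $\tau'$ are supported on $J$ and take values in $\{0\}\cup\{2^{-j}:0\le j\le\lceil\log_2b\rceil\}$.

Scale so that $\max_i\tau_i=1$. Obtain $\tau'$ from $\tau$ by zeroing the entries below $1/b$ and rounding the others down to powers of two. Let $t'\le t$ be the corresponding targets. By (1), the zeroed entries contribute at most $1\le R_A$. Hence
$$R_B\le1+2\,\mathrm{Rev}(\mathcal M_B;t')\le1+2\,\mathrm{Rev}(\mathcal M_A;t')\le3R_A.\qquad∎$$

## B. Counterexample Details

We use two classical results.

**Lovász's theorem.** Let $1\le m\le n/2$. Any coloring of the $m$-subsets of $[n]$ in which disjoint sets get different colors uses at least $n-2m+2$ colors.

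**Frankl's bound.** Let $1\le d\le k\le n/2$. A family of $k$-subsets of $[n]$ in which every two members share at least $d$ elements has at most $\binom n{k-d}$ members.

### B.1 Common Setup

**The population.** There are $D$ users of each *type* $y\in[n]$. A user of type $y$ has $p_i(u)=\mathbf 1[i=y]$. Take $t^0=(1,\dots,1)$. For $T\subseteq[n]$, let
$$t^T=\mathbf 1_T+\Gamma^{-1}\mathbf 1_{T^c}.$$

**Channels.** A *channel* $Q$ gives each type $y$ a rational probability distribution $Q(\cdot\mid y)$ on a finite set of signals. It defines a model with one cluster for each signal $\sigma$ that occurs. That cluster contains $D\,Q(\sigma\mid y)$ users of type $y$.

By anonymity, the value $f(Q)$ of a metric does not depend on which users are chosen. The revenue of the model is $V(Q;t)/n$, where
$$V(Q;t)=\sum_\sigma\max_y\,t_y\,Q(\sigma\mid y).$$

A channel $Q'$ is a *garbling* of $Q$ if $Q'(\sigma'\mid y)=\sum_\sigma Q(\sigma\mid y)G(\sigma'\mid\sigma)$ for some rational stochastic matrix $G$. Each construction below uses finitely many channels and garblings. We fix $D$, before the scorecard is chosen, so that all the numbers $D\,Q(\sigma\mid y)$ and $D\,Q(\sigma\mid y)G(\sigma'\mid\sigma)$ are integers.

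**Lemma B.1 (Garbling).** For each of these garblings and every metric $f$, we have $f(Q)\ge f(Q')$.

*Proof.* Consider the model of the channel that outputs the pair $(\sigma,\sigma')$. It refines a model of $Q'$. It also arises from a model of $Q$ by splitting each cluster into parts with unchanged type proportions. This splitting preserves the joint distribution of predictions and true vectors. So the metric of the pair model equals $f(Q)$ by anonymity, and is at least $f(Q')$ by monotonicity. ∎

Each construction has a challenger $A_T$ and an incumbent $B_T$ for every set $T$ of a given size. A metric $f$ *flags* $T$ if $f(A_T)<f(B_T)$. If no metric of a scorecard flags $T$, then $A_T$ passes against $B_T$. The scorecard then certifies no factor below $V(B_T;t^T)/V(A_T;t^T)$.

**Lemma B.2 (Crossing).** If $B_T$ is a garbling of $A_{T'}$ and $B_{T'}$ is a garbling of $A_T$, then no metric flags both $T$ and $T'$.

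*Proof.* Otherwise $f(A_T)<f(B_T)\le f(A_{T'})<f(B_{T'})\le f(A_T)$. ∎

**Shortlists.** Fix an integer $h\ge1$ and put $\theta=1/h$. For $y\in W\subseteq[n]$, a *shortlist for $y$ in $W$* is a random set $S\subseteq W$ that contains $y$ and contains each other element of $W$ independently with probability $\theta$.

For $y\in S$, the probability of $S$ is $h\,\theta^{|S|}(1-\theta)^{|W|-|S|}$, which does not depend on $y$. Summing over nonempty $S$ gives
$$\sum_S\max_{y\in W}\Pr[S\mid y]=h\big(1-(1-\theta)^{|W|}\big)\le h.\tag{3}$$

### B.2 Proof of Theorem 5.5

**Models.** Let $|T|=m$. Given the type $y$, draw a shortlist $S$ for $y$ in $[n]$. The challenger $A_T$ outputs $S\setminus T$, and the incumbent $B_T$ outputs $S\cap T$.

**Revenue.** For $y\in T$, the set $S\cap T$ is a shortlist for $y$ in $T$. By (3),
$$V(B_T;t^T)\ge h\big(1-(1-\theta)^m\big).$$
The law of $S\setminus T$ is the same for all $y\in T$, so $V(A_T;\mathbf 1_T)=1$. For $y\notin T$, the set $S\setminus T$ is a shortlist for $y$ in $T^c$, so $V(A_T;\mathbf 1_{T^c})\le h$. By subadditivity, $V(A_T;t^T)\le1+h/\Gamma$.

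**An unflagged set.** If $T$ and $T'$ are disjoint, then $S\cap T=(S\setminus T')\cap T$. So $B_T$ is a garbling of $A_{T'}$, and likewise with the roles exchanged.

Suppose that $N$ metrics together flag every $m$-set. Color each set by a metric that flags it. By Lemma B.2, disjoint sets get different colors. Lovász's theorem then gives $N\ge n-2m+2\ge N+1$, a contradiction.

Some $T$ is therefore unflagged, which proves the bound. For $\Gamma=\infty$, letting $h\to\infty$ gives $\rho^*\ge m$. ∎

### B.3 Proof of Theorem 5.6

Put
$$\lambda=1-s/h,\qquad\eta=h/k,\qquad\delta=\lambda^2\eta .$$
All three numbers lie in $(0,1]$. Let $T$ range over the $k$-subsets of $[n]$.

**Incumbent $B_T$.** The signals are the elements of $T$.

- A type $y\in T$ outputs $y$ with probability $\delta$, and otherwise a uniform element of $T$.
- A type $y\notin T$ outputs a uniform element of $T$.

Thus, for $i\in T$,
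$$B_T(i\mid y)=\delta\,\mathbf 1[y=i]+\frac{1-\delta\,\mathbf 1[y\in T]}k.\tag{4}$$

**Challenger $A_T$.** The signals are the subsets of $T$, a symbol $\langle y\rangle$ for each $y\notin T$, and a symbol $\bot$.

- A type $y\in T$ outputs a shortlist for $y$ in $T$ with probability $\eta$, and otherwise the empty set.
- A type $y\notin T$ outputs $\langle y\rangle$ with probability $\delta$, and otherwise $\bot$.

**Revenue.** By (4), $V(B_T;t^T)\ge\delta k=\lambda^2h$. By (3), $V(A_T;\mathbf 1_T)\le1+\eta h$. Also $V(A_T;\mathbf 1_{T^c})\le1+\delta(n-k)\le1+\gamma h$. Therefore
$$\frac{V(B_T;t^T)}{V(A_T;t^T)}\ge\frac{\lambda^2h}{1+h^2/k+(1+\gamma h)/\Gamma},$$
which is the bound in the theorem. It remains to find an unflagged $T$.

**Lemma B.3 (Simulation).** If $|T\cap T'|\le s$, then $B_T$ is a garbling of $A_{T'}$.

*Proof.* Let $I=T\cap T'$ and $r=|I|$.

*Step 1: unbiased estimators.* For each $i\in T$ we construct a function $\varphi_i$ of the signal $\sigma$ of $A_{T'}$ such that
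$$\mathbb E[\varphi_i(\sigma)\mid y]=\mathbf 1[y=i]\quad\text{for all }y\in[n].\tag{5}$$
For $i\in T\setminus T'$, take $\varphi_i=\delta^{-1}\mathbf 1[\sigma=\langle i\rangle]$. This satisfies (5).

Now suppose $r\ge1$. Put $a=\eta(1-\theta)^{r-1}$ and $\kappa=1-r\theta$. Bernoulli's inequality and $r\le s$ give
$$\lambda\eta\le a\le1,\qquad\kappa\ge\lambda>0.$$
Let $i\in I$. When $\sigma$ is a set $S\subseteq T'$, possibly empty, define
$$X_i=\mathbf 1[S\cap I=\{i\}],\qquad Y=\sum_{j\in I}X_j\in\{0,1\},\qquad\varphi_i=\frac{X_i}a+\frac\theta\kappa\Big(\frac Ya-1\Big).$$
On all other signals put $\varphi_i=0$. We check (5) in three cases.

- If $y\in I$, the signal is a set, $\mathbb EX_i=a\,\mathbf 1[y=i]$ and $\mathbb EY=a$. So $\mathbb E\varphi_i=\mathbf 1[y=i]$.
- If $y\in T'\setminus I$, the signal is a set, $\mathbb EX_i=\theta a$ and $\mathbb EY=r\theta a$. So $\mathbb E\varphi_i=\theta+\frac\theta\kappa(r\theta-1)=0$.
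- If $y\notin T'$, the signal is never a set. So $\varphi_i=0$.

*Step 2: the garbling.* Let $\Phi=\sum_{i\in T}\varphi_i$. For $i\in T$, define
$$G(i\mid\sigma)=\delta\,\varphi_i(\sigma)+\frac{1-\delta\,\Phi(\sigma)}k .$$
These numbers are rational and sum to $1$ over $i\in T$. By (4) and (5), $\mathbb E[G(i\mid\sigma)\mid y]=B_T(i\mid y)$.

*Step 3: nonnegativity.* There are again three cases.

- Suppose that $r=0$ or that $\sigma$ is not a set. Then every $\varphi_i\ge0$ and $\delta\Phi\in\{0,1\}$.
- Suppose that $r\ge1$ and $\sigma$ is a set with $Y=1$. Then every $\varphi_i\ge0$, because $a\le1$. Moreover,
$$\Phi\le\frac1a+\frac{r\theta}{\kappa a}=\frac1{\kappa a}\le\frac1{\lambda^2\eta}=\frac1\delta .$$
- Suppose that $r\ge1$ and $\sigma$ is a set with $Y=0$. Then $\Phi\le0$, and for every $i\in T$,
$$\delta\varphi_i\ge-\delta\theta/\kappa\ge-\eta\theta=-1/k.$$

In each case $G(i\mid\sigma)\ge0$, so $G$ is a stochastic matrix. ∎

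**An unflagged set.** By Lemmas B.2 and B.3, any two sets flagged by the same metric share at least $s+1$ elements. By Frankl's bound, one metric flags at most a fraction
$$\binom n{k-s-1}\Big/\binom nk=\prod_{j=0}^{s}\frac{k-j}{n-k+j+1}\le\gamma^{-(s+1)}$$
of the $k$-sets. Since $N<\gamma^{s+1}$, some $T$ is flagged by no metric. This proves Theorem 5.6. ∎

The same count applies to randomized scorecards. If $T$ is uniform and the $N$ metrics are drawn independently of $T$, the harmful challenger passes with probability at least $1-N\gamma^{-(s+1)}$.

## C. Combining the Bounds

### C.1 Proof of Theorem 5.1

Write $H=\min\{\sqrt n,\,1+n/L\}$.

**Upper bound.** By (2), $\rho^*\le\Gamma$. For the other term there are three cases.

- Suppose $N\le n$. Then $L\le\log_2(2n)<8\sqrt n$, so $H\ge\sqrt n/8$. Theorem 5.3 gives $\rho^*\le(n-N)/2+16H$.
- Suppose $N>n$ and $L<8\sqrt n$. Theorem 5.2 gives $\rho^*\le\sqrt n\le8H$.
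- Suppose $N>n$ and $L\ge8\sqrt n$. Apply part 1 of Theorem 5.4 with $b=\lfloor L/4\rfloor\ge L/8$. Since $2n\le2^{L/2}$, it uses at most $n2^{L/2}\le2^{L-1}=N$ metrics. It certifies $2+16n/L$. Together with Theorem 5.2, this gives $\rho^*\le16H$.

**Lower bound.** For $N<n$, Theorem 5.5 with $h=m\ge(n-N)/2$ gives
$$\rho^*\ge\frac{1-1/e}{1/m+1/\Gamma}=\Omega(\min\{\Gamma,\,n-N\}).$$

It remains to show $\rho^*=\Omega(\min\{\Gamma,H\})$. Since $\rho^*\ge1$, we may assume $n\ge3$. Put
$$k=\lfloor n/3\rfloor\ge n/5,\qquad s=\lfloor\log_2N\rfloor\le L,\qquad h=\max\{\lceil\sqrt k\rceil,\,2s\}.$$
If $h>k$, then $2L>k$. In that case $H\le11$, and $\rho^*\ge1$ suffices.

Otherwise Theorem 5.6 applies, because $2\le\gamma\le4$ and $N<2^{s+1}$. Using $s/h\le1/2$ and $1/h\le h/k$, we get
$$\rho^*\ge\frac{1/4}{2h/k+5/\Gamma}\ge\frac1{28}\min\Big\{\Gamma,\frac kh\Big\}.$$
Moreover,
$$\frac kh\ge\min\Big\{\frac{\sqrt k}2,\frac k{2L}\Big\}\ge\frac1{10}\min\Big\{\sqrt n,\frac nL\Big\}.$$
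Together with $\rho^*\ge1$, this proves the claim.

**Part (a).** Combine Theorems 5.3 and 5.5. The lower bound is trivial when $N=n$.

**Parts (b) and (c).** The upper bounds are Theorem 5.2 and (2). For the lower bounds, fix $\varepsilon>0$ and put
$$k=\Big\lfloor\frac n{2+\varepsilon}\Big\rfloor,\qquad s=\Big\lfloor\frac{\log N}{\log(1+\varepsilon)}\Big\rfloor=O_\varepsilon(L).$$
Then $1+\varepsilon\le\gamma\le1+\varepsilon+o(1)$ and $N<\gamma^{s+1}$.

For (b), take $h=\lceil\sqrt k\rceil$. Then $s=o(h)$, and Theorem 5.6 gives $\rho^*\ge(1-o(1))\sqrt k/2$.

For (c), let $\mu=\max\{s,\Gamma\}$ and $h=\lceil\sqrt{\mu n/\Gamma}\rceil$. The hypothesis gives $\mu\Gamma=o(n)$. Hence $s/h$, $\Gamma/h$ and $\Gamma h/k$ all tend to zero. In particular $s<h\le k$ for large $n$, and Theorem 5.6 gives $\rho^*\ge(1-o(1))\Gamma/(1+\varepsilon)$.

Since $\varepsilon$ was arbitrary, both parts follow. ∎

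### C.2 Proof of Corollary 5.7

Suppose that $\mathrm{Rev}(\mathcal M_B;t)\le\rho\,\mathrm{Rev}(\mathcal M_A;t)$ for all $t\ge0$. A nonnegative point outside a compact, convex, downward closed subset of the nonnegative orthant is separated from it by a nonnegative linear functional. So (1) gives $K(\mathcal M_B)\subseteq\rho K(\mathcal M_A)$. If $q$ is optimal for the LP of $\mathcal M_B$, then $q/\rho$ is feasible for the LP of $\mathcal M_A$, because $\rho\ge1$. This proves the first claim.

For the converse, use the populations of Appendix B with all targets equal to $1$ and budgets $\beta=\mathbf 1_T$. The budgets in $T$ never bind. Hence $\mathrm{LP}(\mathcal M;\mathbf 1,\beta)=\mathrm{Rev}(\mathcal M;\mathbf 1_T)$ for every model, and the ratios are those computed for $\Gamma=\infty$. Replacing the zero budgets by $\varepsilon>0$ changes each LP value by at most $n\varepsilon$, so the bounds also hold when budgets must be positive.

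The claims about pacing revenue follow because it lies between $\mathrm{LP}/2$ and $\mathrm{LP}$. ∎

## D. Open Problems

1. *The constant on the plateau.* Part (b) of Theorem 5.1 leaves the coefficient of $\sqrt n$ between $1/\sqrt8$ and $1$.
2. *Proper scores only.* Nash products certify a constant factor with $2^{O(n)}$ metrics, while our proper-score construction uses $2^{O(n\log\log n)}$. Is the extra factor in the exponent necessary?
3. *Adapting to the incumbent.* How many proper scores are needed if they may be chosen after the incumbent is seen?
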